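# The Number of Interior-Point Iterations for Random Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Zhang and Lavaei makes one interior-point iteration cheap for a sparse low-rank semidefinite program (SDP). The total cost then rests on the common experience that a few tens of iterations suffice. We examine that premise on their own benchmark, the completion of a random rank-one matrix from $m$ entries through a size-$n$ SDP. We prove that the preconditioned Hessian has condition number at most $4+o(1)$ on the whole tail of the central path. The number of outer iterations, however, is unbounded when $n^{1+o(1)}\le m=o(n^{3/2})$. One constant-factor reduction of the duality gap takes $\Theta(n^{3/2}/m)$ straight steps in the narrow neighborhood of the path. It costs the classical barrier method $\Theta(n^3/m^2)$ Newton steps, even with the best damping. The worst-case bounds $O(\sqrt n)$ and $O(n)$ are therefore attained, up to a factor $n^{o(1)}$, on typical instances.

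## I. Introduction

Let $M=G_1G_2^T$ be an $N\times N$ matrix of rank one, observed on a set $\Omega$ of $m$ entries. Regard $\Omega$ as a bipartite graph on $n=2N$ vertices. Let $\mathcal P$ erase the entries of an $n\times n$ matrix that are not edges of this graph, and put $\mathcal L=\mathcal P(\mathbb S^n)$. With
$$q=\frac1{\sqrt2}\begin{bmatrix}G_1/\|G_1\|\\ G_2/\|G_2\|\end{bmatrix},\qquad X^\natural=2\|G_1\|\|G_2\|\,qq^T,$$
nuclear-norm completion is the program
$$\text{minimize } \operatorname{tr}X\quad\text{subject to }\ \mathcal P(X)=\mathcal P(X^\natural),\ X\succeq0,\tag{SDP}$$
whose dual is
$$\text{maximize } X^\natural\bullet Y\quad\text{subject to }\ Y\in\mathcal L,\ S=I-Y\succeq0.\tag{SDD}$$

Zhang and Lavaei [1] split the interior-point scaling matrix as $W=W_0+UU^T$, with $U$ of low rank. They build a preconditioner under which the Hessian has condition number at most $\kappa(W_0)^2$ [1, Lemma 7]. Their estimate of cubic total time treats two quantities as constants: $\kappa(W_0)$ and the number of outer iterations. We ask whether these quantities stay bounded on the random problems used to test the method.

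The first does, but the second does not, because $U$ rotates. The governing parameter is
$$R=\frac{n^{3/2}}{2m}.$$
Below an explicit threshold for the duality gap, we prove the following.

1. The central path has $\kappa(W_0)\le2+o(1)$ all the way to the solution (Theorem 6).
2. After one constant-factor update at the threshold, the barrier method needs $\Theta(R^2)$ Newton steps to recenter (Theorem 8).
3. Halving the gap from the threshold takes $\Theta(R)$ straight segments in the narrow neighborhood, whatever their directions (Theorem 9). The long-step Nesterov–Todd (NT) method, started on the path, also needs $\Omega(R)$ iterations (Theorem 11).

These results are asymptotic, and are consistent with the experiments in [1]. For $m=25n$ and $n\le5024$, we have $R<1.5$.

### A. Assumptions

**Assumption 1 (Random instance).** The vectors $G_1,G_2\in\mathbb R^N$ are independent standard Gaussians. The set $\Omega$ is independent of them and uniform among sets of size $m$.

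This is the model of the scaling experiment in [1].

**Assumption 2 (Sampling rate).** The average degree $d=2m/n$ satisfies $\exp((\log n)^{2/3})\le d=o(\sqrt n)$.

This includes $m=n^{1+a}$ for every fixed $0<a<1/2$. We always have $R\to\infty$, and at the lower end $R^2=n^{1-o(1)}$. All our results hold on one event of probability $1-o(1)$, described in Lemma 2.

### B. Related work

Three lines of work bear on the question.

The first concerns inner iterations. Spectral preconditioners for SDPs began with Toh and Kojima [2], and Chiu and Zhang [3] gave a numerically robust successor to [1]. Their guarantees contain instance-dependent constants, and [3] uses the generic $O(\sqrt n\log(1/\epsilon))$ outer bound. Matrix completion has well-conditioned dual solutions [4], [5]. The dual solution is not unique, however, so this does not describe the one that the central path selects.

The second concerns upper bounds on outer iterations. A constant-factor reduction of the gap takes $O(\sqrt n)$ short steps, or $O(n)$ steps of the barrier method or the long-step NT method [6]–[8]. The recent $\tilde O(\sqrt m)$ bound of Song and Zhang [9] is no better when $m>n$. For linear programs, Mizuno, Todd and Ye [10] argued heuristically that typical counts are far smaller.

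The third concerns lower bounds. Todd and Ye [11] proved an $\Omega(n^{1/3})$ bound for long-step methods. Redundant Klee–Minty cubes [12] give $n^{1/2-\epsilon}$ for a predictor–corrector method [13], and tropical constructions rule out strong polynomiality [14], [15]. These are all specially designed linear programs. The $\sqrt n$ bound of Nesterov and Todd [16] holds for every instance, but only for primal-dual steps of bounded local norm. Our bounds hold for a standard random model and do not assume that steps are short in that norm.

### C. Notations

Put $p=d/n$ and $\eta=d^{-1/2}$, so that $R=\eta/\sqrt p$ and $p=o(\eta^2)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\Delta\|_S=\|S^{-1/2}\Delta S^{-1/2}\|_F$.

Positive constants $c,C$ may depend on parameters declared fixed, but on nothing else. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. Every $o(\cdot)$ refers to $n\to\infty$, and is uniform in the path parameter and in the points considered. We take $n$ sufficiently large throughout.

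Let $J=\operatorname{diag}(I_N,-I_N)$ and $\tilde q=Jq$, so that $\tilde q^Tq=0$. Every $\Delta\in\mathcal L$ satisfies $J\Delta J=-\Delta$. Hence $x^TJ\Delta x=0$ for all $x$, and every dual feasible $S$ satisfies $S\preceq2I$.

## II. Interior-Point Methods

The central path consists of the feasible pairs with $XS=\mu I$. We parameterize it by
$$t=2p\|G_1\|\|G_2\|/\mu,$$
so that $X^\natural/\mu=(t/p)qq^T$. The duality gap $n\mu$ equals $(d/t)\operatorname{tr}X^\natural$, and the threshold mentioned above is $t=2$. The dual central point $Y(t)$ minimizes
$$f_t(Y)=-\frac tp\,q^TYq-\log\det(I-Y)$$
over $\mathcal L$. Writing $\bar Y=\mathcal P(qq^T)/p$, we have $\nabla f_t=\mathcal P(S^{-1})-t\bar Y$.

### A. The barrier method

The Newton direction $\Delta\in\mathcal L$ solves the Hessian equation with dual scaling $W=S^{-1}$:
$$\mathcal P(S^{-1}+S^{-1}\Delta S^{-1})=t\bar Y.\tag{1}$$
The Newton decrement is $\lambda_t(Y)=\|\Delta\|_S$.

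**Algorithm 1.** Input: a fixed factor $\chi>1$, a parameter $0<t\le2$, and a strictly feasible $Y$. Repeat:

1. (Centering) While $\lambda_t(Y)>1/n$, replace $Y$ by $Y+\alpha\Delta$, using any $\alpha\in(0,1]$ that keeps $S\succ0$.
2. (Update) Replace $t$ by $\chi t$.

**Proposition 1** ([6, Sec. 4.1]). *Let $\lambda=\lambda_t(Y)$. The damped step $\alpha=1/(1+\lambda)$ is strictly feasible, lowers $f_t$ by at least $\lambda-\log(1+\lambda)$, and gives a new decrement of at most $2\lambda^2$. If $\lambda<1$, then $\|Y-Y(t)\|_S\le\lambda/(1-\lambda)$.*

### B. Primal-dual methods

For a strictly feasible pair, set $\mu=X\bullet S/n$, define $t$ from $\mu$ as above, and let
$$\delta^2=\sum_i\big(\lambda_i(XS)/\mu-1\big)^2.$$
For fixed $\beta,\gamma\in(0,1)$, the narrow neighborhood $\mathcal N_2(\beta)$ is defined by $\delta\le\beta$. The wide neighborhood $\mathcal N_\infty^-(\gamma)$ is defined by $\lambda_{\min}(XS)\ge\gamma\mu$. The NT direction [17] with centering parameter $\sigma$ solves
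$$\Delta X+W\Delta S\,W=\sigma\mu S^{-1}-X,\qquad\mathcal P(\Delta X)=0,\quad\Delta S\in\mathcal L,$$
where $W\succ0$ and $X=WSW$.

With $\mu$ held fixed, we also use the standard proximity function
$$\Psi(X,S)=X\bullet S/\mu-n-\log\det(XS/\mu).$$
It is the sum of $\lambda-1-\log\lambda\ge0$ over the eigenvalues $\lambda$ of $XS/\mu$. Feasible pairs satisfy $(X-X(t))\bullet(S-S(t))=0$, and therefore
$$\Psi(X,S)=\Psi(X,S(t))+\Psi(X(t),S).\tag{2}$$

## III. Tracking the Low-Rank Part

### A. The main idea

We use a version of the splitting in [1] that needs no eigenvectors. Given $Y\in\mathcal L$, put
$$T=S+qq^T,\qquad v=T^{-1}q,\qquad e=v-q,\qquad s=1-q^Tv=-q^Te.$$
Whenever $T\succ0$, we have $S\succ0$ if and only if $s>0$. In that case
$$S^{-1}=T^{-1}+vv^T/s,\qquad Sv=sq,\qquad q^TS^{-1}q=1/s-1.\tag{3}$$
We also have $Te=Yq-q$, which is orthogonal to $\tilde q$. Under a move $Y^+=Y+\alpha\Delta$ with $h=\Delta v$, the resolvent identity gives
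$$v^+=v+\alpha(T^+)^{-1}h,\qquad s^+=s-\alpha v^Th-\alpha^2h^T(T^+)^{-1}h.\tag{4}$$

Let $z=\bar Yq-q$, a sampling error of norm about $\eta$. We will show that the central path has $s\approx p/(t-1)$ and $v\approx q+z/t$. Between $t=2$ and $t=4$, the vector $v$ must therefore turn through an angle of order $\eta$, while $s$ is only of order $p$.

By (4), a straight step through an angle $\phi$ uses up about $\phi^2$ of $s$. A method that restores $s$ after every step thus needs $\eta/\sqrt p=R$ steps. Damped Newton steps restore only $O(p)$ in total, and so need $\eta^2/p=R^2$.

### B. Properties of the random data

Frobenius-norm estimates cannot exclude a second small eigenvalue of $S$, so we work in a high $\ell_r$ norm. For $x\in\mathbb R^n$ and $\Delta\in\mathcal L$, define
$$|x|_\ell=\sqrt n\Big(\frac1n\sum_i|x_i|^\ell\Big)^{1/\ell},\qquad|\Delta|_\ell=d\Big(\frac1{nd}\sum_{i,j}|\Delta_{ij}|^\ell\Big)^{1/\ell}.$$
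Thus $|x|_2=\|x\|$ and $|\Delta|_2=\sqrt p\,\|\Delta\|_F$. Set
$$r=\frac{40\log n}{\log d}\ge80,\qquad\varepsilon=d^{-1/r},\qquad\rho=\eta/\sqrt\varepsilon.$$
Assumption 2 gives $d^{-1/80}\le\varepsilon\le\exp(-(\log n)^{1/3}/40)$. Hence any quantity $\lesssim\varepsilon\rho$ is $o(\eta)$, and any quantity $\lesssim\eta$ is $o(\rho)$. For both vectors and matrices,
$$|\cdot|_2\le|\cdot|_r\le|\cdot|_\infty\le d^{1/20}|\cdot|_r.\tag{5}$$

Let $\bar E=\bar Y-qq^T+\tilde q\tilde q^T$. Let $a_i=p^{-1}\sum_{j\sim i}q_j^2$, where the sum is over the neighbors of $i$. Then $z_i=(a_i-1)q_i$.

**Lemma 2.** *With probability $1-o(1)$, all degrees are at most $2d$, and*
$$|q|_\infty\lesssim1,\quad\|\bar E\|\lesssim\eta,\quad\|\bar E\|_{\infty\to\infty}\lesssim1,\quad\max_i|a_i-1|\lesssim\eta,$$
$$|z|_\infty\lesssim\eta,\qquad c\eta\le\|z\|\le C\eta,\qquad|q^Tz|\lesssim\eta^2.$$

*Proof.* With probability $1-o(1)$, we have $|q|_\infty\le C\sqrt{\log n}$, and $\sum q_i^4=\Theta(1/n)$ on each side of the bipartition. Condition on such a $q$.

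First let each edge appear independently with probability $2p=m/N^2$, and let $A$ be the adjacency matrix. The scalar and matrix Bernstein inequalities [18] give, with probability $1-O(n^{-10})$, the degree bound and
$$\|A-\mathbb EA\|\lesssim\sqrt d,\qquad\max_i|a_i-1|\lesssim\eta,\qquad|q^Tz|\lesssim(nd)^{-1/2}.$$
Here the centered sum $a_i-1$ has summands $\lesssim1/d$ and variance $\Theta(1/d)$. The centered sum $q^Tz$ has summands and variance $\lesssim1/(nd)$. The bounds on $\bar E$ follow from $\bar E=p^{-1}\operatorname{diag}(q)(A-\mathbb EA)\operatorname{diag}(q)$.

The sum $\|z\|^2=\sum q_i^2(a_i-1)^2$ has mean $\Theta(\eta^2)$, and its terms are independent within each side. Truncate them at the level $\lesssim\eta^2/n$ just established. This changes the mean by $O(n^{-10}p^{-2})$. Hoeffding's inequality then bounds the deviation by a quantity $\lesssim\eta^2/\sqrt n$, with probability $1-O(n^{-10})$.

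Finally, the independent model has exactly $m$ edges with probability at least $1/(N^2+1)$. Conditioning on that event gives Assumption 1. ∎

The rest of the paper is deterministic. Write $[x,y]=\mathcal P(xy^T+yx^T)/p$. The degree bound and Hölder's inequality give, for $\ell\in\{2,r\}$,
$$|\Delta x|_\ell\le2\min\{|\Delta|_\ell|x|_\infty,\ |\Delta|_\infty|x|_\ell\},\qquad|[x,y]|_\ell\le4|x|_\ell|y|_\infty.\tag{6}$$

### C. The well-conditioned part

Define the convex set $\mathcal B=\{Y\in\mathcal L:|Y-\bar Y|_r\le\rho\}$. Write $E=\bar E+Y-\bar Y$, so that $T=I+\tilde q\tilde q^T-E$.

**Lemma 3.** *For $Y\in\mathcal B$, we have $\|E\|+\|E\|_{r\to r}\lesssim\varepsilon$, so the eigenvalues of $T$ lie in $[1-o(1),2+o(1)]$. For all $x\in\mathbb R^n$ and $\Delta\in\mathcal L$,*
$$|T^{-1}x-x|_r\lesssim\varepsilon|x|_r+|\tilde q^Tx|,\tag{7}$$
$$|\mathcal P(T^{-1}\Delta T^{-1})-\Delta|_r\lesssim\varepsilon|\Delta|_r,\tag{8}$$
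$$|\mathcal P(T^{-1})-Y|_r\lesssim\varepsilon\rho.\tag{9}$$

*Proof.* Riesz–Thorin interpolation gives $\|\bar E\|_{r\to r}\lesssim\eta^{2/r}=\varepsilon$. Also $|Y-\bar Y|_\infty\le d^{1/20}\rho\le\varepsilon$, so (6) yields the bounds on $E$. A Neumann series now gives
$$\|T^{-1}-(I-\tfrac12\tilde q\tilde q^T)\|_{r\to r}\lesssim\varepsilon,$$
which proves (7).

Left or right multiplication by a symmetric matrix $B$ enlarges the entrywise $\ell_r$ norm by at most $\|B\|_{r\to r}$, and $\mathcal P$ does not enlarge it. We may therefore replace $T^{-1}$ by $I-\frac12\tilde q\tilde q^T$ in (8). What remains is
$$-\tfrac p2[\Delta\tilde q,\tilde q]+\tfrac p8(\tilde q^T\Delta\tilde q)[\tilde q,\tilde q],$$
whose norm is $\lesssim p|\Delta|_r$ by (6).

Inequality (8) bounds the derivative of $Y\mapsto\mathcal P(T^{-1})-Y$ on $\mathcal B$, so it suffices to prove (9) at $\bar Y$. There,
$$T^{-1}=(I-\bar E)^{-1}-\frac{uu^T}{1+\tilde q^Tu},\qquad u=(I-\bar E)^{-1}\tilde q.$$
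Since $|u|_r\lesssim1$, we have $|\mathcal P(uu^T)|_r\lesssim pd^{1/20}\le\varepsilon\eta$. Even powers of $\bar E$ are block diagonal, so
$$\mathcal P((I-\bar E)^{-1})=(1-2p)\bar Y+F,\qquad F=\mathcal P\big(\bar E^3(I-\bar E^2)^{-1}\big).$$
The matrix inside the last projection has spectral norm $\lesssim\eta^3$. Hence $|F|_\infty\lesssim d\eta^3=\eta$ and $|F|_2\lesssim\sqrt{pn}\,\eta^3=\eta^2$. Interpolating gives $|F|_r\lesssim\eta^{1+2/r}=\varepsilon\eta$. ∎

### D. Solving the Hessian equation

Fix $K\ge3$. For $t\ge2$, define
$$\mathcal G_t=\{Y\in\mathcal B:\ 0<s\le Kp/t,\ \ |te|_r\le K|z|_r\}.$$
For the Newton direction $\Delta$ at such a point, put
$$h=\Delta v,\qquad\omega=p/s,\qquad\hat\omega=\omega(1+v^Th/s),\qquad g=z-te.$$

**Lemma 4.** *For $t\ge2$ and $Y\in\mathcal G_t$,*
$$\hat\omega=t-1+o(\eta),\qquad|(1+\omega)h-g|_r=o(\eta),\qquad|Y+\Delta-\bar Y|_r\lesssim\eta.$$

*Proof.* Let $\zeta=\hat\omega-(t-1)$ and
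$$\Gamma=\rho+|\Delta|_r+(1+\omega)|h|_r+|\zeta|.$$
Write $\approx$ when two sides differ by $\lesssim\varepsilon\Gamma$, in $|\cdot|_r$ or in absolute value. We will use $t|e|_r\lesssim\eta$, $|e|_\infty\le\varepsilon$ and $p\le\eta^2\le\varepsilon\rho$.

We first bound the components of $h$ and $e$ along $\tilde q$ and $q$. The identity $v^TJ\Delta v=0$ gives $\tilde q^Th=-e^TJh$. The identity $\tilde q^TTe=0$ gives $2\tilde q^Te=\tilde q^TEe$. Hence
$$|\tilde q^Th|\lesssim\varepsilon|h|_r,\qquad|\tilde q^Te|\lesssim\varepsilon|e|_r.\tag{10}$$
Since $\omega\ge t/K$,
$$(1+\omega)|v^Th|=(s+p)\,|\hat\omega/\omega-1|\le Cp(1+|\zeta|).$$
Together with $q^Th=v^Th-e^Th$ and $q^Te=-s$, this gives
$$(1+\omega)q^Th\approx0,\qquad t\,q^Te\approx0.\tag{11}$$

Substituting (3) into (1) yields the exact equation
$$\mathcal P(T^{-1})+\mathcal P(T^{-1}\Delta T^{-1})+\omega[T^{-1}h,v]+\tfrac{\hat\omega}2[v,v]=t\bar Y.$$
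By Lemma 3, (6) and (10), its first three terms are $\approx Y$, $\Delta$ and $\omega[h,q]$. The fourth equals
$$(t-1)\big(\bar Y+[e,q]+\tfrac12[e,e]\big)+\tfrac\zeta2[v,v],$$
in which $(t-1)[e,e]\approx0$ and $\zeta[v,v]\approx\zeta[q,q]$. Therefore
$$Y+\Delta-\bar Y+[\xi,q]\approx0,\qquad\xi=\omega h+(t-1)e+\tfrac\zeta2q.\tag{12}$$

Multiply (12) by $q$. We have $(Y-\bar Y)q=Te-z\approx e-z$ and $\Delta q\approx h$. Using $\bar Y=qq^T-\tilde q\tilde q^T+\bar E$ with (10) and (11), we also have
$$[\xi,q]q=\operatorname{diag}(a)\xi+\bar Y\xi\approx\xi+\tfrac\zeta2q.$$
It follows that $(1+\omega)h+\zeta q\approx z-te$. Taking the inner product with $q$ gives $\zeta\approx0$, by (11) and Lemma 2. Hence $(1+\omega)h\approx g$.

Now $(1+\omega)|h|_r$ and $|\xi|_r$ are $\lesssim\eta+\varepsilon\Gamma$. By (12), so is $|Y+\Delta-\bar Y|_r$. Substituting into the definition of $\Gamma$ gives $\Gamma\le2\rho+o(\rho)+o(\Gamma)$, so $\Gamma\le3\rho$. Every error above is thus $o(\eta)$. ∎

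**Lemma 5.** *Let $t\ge2$, $Y\in\mathcal G_t$ and $\alpha\in[0,1]$. Suppose that $Y^+=Y+\alpha\Delta$ is strictly feasible, and put $\theta=\alpha t/(1+\omega)\le K\alpha$. Then $Y^+\in\mathcal B$ and*
$$|g^+-(1-\theta)g|_r\le\theta\cdot o(\eta),\tag{13}$$
$$s^+\le s+\frac{Kp}t\,\theta-\frac{\theta^2}{6t^2}\big(\|g\|^2-o(\eta^2)\big).\tag{14}$$
*If $\theta\le1$, then $Y^+\in\mathcal G_t$.*

*Proof.* Lemma 4 places $Y+\Delta$ in $\mathcal B$, so $Y^+\in\mathcal B$ by convexity. We may then apply (7) at $Y^+$. Together with (4), (10) and Lemma 4, this gives (13).

Next, $\hat\omega\ge t/3$, so $-v^Th=s-s^2\hat\omega/p\le s$. Moreover,
$$\alpha s=\frac{\theta p}t\Big(1+\frac1\omega\Big)\le\frac{K\theta p}t.$$
We also have $T^+\preceq3I$ and $\|(1+\omega)h\|^2\ge\frac12\|g\|^2-o(\eta^2)$. Substituting into (4) gives (14).

Dropping the last term of (4) gives
$$s^+\le(1-\alpha)s+\alpha(2s-s^2\hat\omega/p)\le(1-\alpha)s+\alpha p/\hat\omega\le Kp/t.$$
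If $\theta\le1$, then (13) and $|z|_r\ge c\eta$ give
$$|te^+|_r\le(1-\theta)|te|_r+\theta(|z|_r+o(\eta))\le K|z|_r.\qquad∎$$

### E. The central path

The invariance of $\mathcal G_t$ under Newton steps also locates the minimizer of $f_t$.

**Theorem 6.** *Uniformly for $t\ge2$, the central path satisfies*
$$|Y(t)-\bar Y|_r\lesssim\eta,\qquad s(t)=\frac p{t-1+o(1)},\qquad|te(t)-z|_r=o(\eta),\tag{15}$$
$$t\,\|\dot Y(t)\|_{S(t)}\le C(1+R/\sqrt t).\tag{16}$$
*All eigenvalues of $S(t)$ except the smallest lie in $[1-o(1),2]$.*

*Proof.* Take $K=5$, and suppose that $\mathcal G_t$ is nonempty. From one of its points, take Newton steps with $\alpha=1/(5+5\lambda)$. By Lemma 5, they remain in $\mathcal G_t$. By convexity, each gains at least one fifth of the decrease in Proposition 1, so they converge to $Y(t)$. Thus $Y(t)\in\mathcal G_t$, and Lemma 4 with $\Delta=0$ gives (15).

In turn, (15) places $Y(t)$ in $\mathcal G_{t'}$ for all $t'\in[t,2t]$. It therefore suffices to find a point of $\mathcal G_2$. Try $Y=(1+\tau)\bar Y\in\mathcal B$ with $|\tau|\le\eta^{3/2}$. Then $Te=(1+\tau)z+\tau q$, so $|e-z|_r=o(\eta)$ by (7). From $s=-(q+e)^TTe$ we obtain $|s+\tau|\lesssim\eta^2$. By continuity some $\tau$ gives $s=p$, and that point lies in $\mathcal G_2$.

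The eigenvalue claim follows from $S=T-qq^T\preceq2I$, Lemma 3 and interlacing.

For (16), differentiating $\mathcal P(S^{-1})=t\bar Y$ gives $\|\dot Y\|_S^2=q^T\dot Yq/p$. On the path we have $v^TSv\le Cp/t$, $\|e\|\le C\eta/t$ and $|e|_\infty=o(1/t)$. Hence, by (6) and $S\preceq2I$, every $\Delta\in\mathcal L$ satisfies
$$|q^T\Delta q|=|v^T\Delta v-2e^T\Delta v+e^T\Delta e|\le C\Big(\frac pt+\frac{\eta\sqrt p}{t^{3/2}}\Big)\|\Delta\|_S.$$
Taking $\Delta=\dot Y$ proves (16). ∎

On the path, the primal, dual and NT scaling matrices are all multiples of $S^{-1}$. Thus $\kappa(W_0)\le2+o(1)$, and the preconditioned Hessian of [1] has condition number at most $4+o(1)$. With dual scaling, the same holds throughout $\mathcal G_t$. Equations (3) and (15) also show that $X(t)\to X^\natural$ as $t\to\infty$.

## IV. Complexity Analysis

We first bound the rotation between comparable slack matrices.

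**Lemma 7.** *Let $Y,Y'\in\mathcal B$ be strictly feasible, with $S'\preceq\Lambda S$ and $\Lambda\ge1$. Then $\|v'-v\|\le C\sqrt{\Lambda s}$.*

*Proof.* We have $v'-v=(T')^{-1}(Sv-S'v)$. By (3), $\|Sv\|=s<1$ and $\|S'v\|^2\le2v^TS'v\le2\Lambda s$. ∎

### A. The barrier method

**Theorem 8.** *Fix $\chi>1$. Let $t_0\ge2$ and $t=\chi t_0$, and start from a point $Y_0$ with $\lambda_{t_0}(Y_0)\le1/n$. Every strictly feasible sequence of Newton steps for $f_t$, with step lengths in $[0,1]$, needs at least $\lfloor cR^2/t\rfloor$ steps to reach $\lambda_t\le1/4$. The damped steps of Proposition 1 need at most $C(1+R^2/t)$.*

*Proof.* For the lower bound, we may assume that $R^2/t$ exceeds a large constant. Take $K=3\chi$.

Proposition 1 gives $\|Y_0-Y(t_0)\|_{S_0}\le1/(n-1)$, so $|Y_0-Y(t_0)|_\infty\le3p$. By (3) and (4), we get $s_0=(1+o(1))s(t_0)$ and $t|v_0-v(t_0)|_r\lesssim tp\le\eta^2$. Theorem 6 then gives
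$$Y_0\in\mathcal G_t,\qquad\|g_0\|=(\chi-1+o(1))\|z\|\ge c\eta.$$

Let $\nu$ be the first index with $\|g_\nu\|\le\frac12\|g_0\|$. If $j<\nu$ and $Y_j\in\mathcal G_t$, then (14) becomes
$$0<\frac tp\,s_{j+1}\le\frac tp\,s_j+K\theta_j-c\,\frac{R^2}t\,\theta_j^2.\tag{17}$$
Since $ts_j/p\le K$ and $R^2/t$ is large, this forces $\theta_j\le1$. Thus $Y_{j+1}\in\mathcal G_t$, and (17) holds for all $j<\nu$ by induction.

No iterate with $j<\nu$ has $\lambda_t\le1/4$. Otherwise Proposition 1 would give $S(t)\preceq\frac43S_j$, and Lemma 7 with (15) would give
$$\|g_j\|\le C\sqrt{pt}+o(\eta)=\big(C\sqrt t/R+o(1)\big)\eta<\tfrac12\|g_0\|.$$

It remains to bound $\nu$, which we may assume finite. By (13), $\|g_{j+1}\|\ge(1-2\theta_j)\|g_j\|$ for $j<\nu$. Hence $\Sigma=\sum_{j<\nu}\theta_j\ge1/4$. Summing (17) and using the Cauchy–Schwarz inequality,
$$c\,\frac{R^2}t\cdot\frac{\Sigma^2}\nu\le c\,\frac{R^2}t\sum_{j<\nu}\theta_j^2\le K(1+\Sigma).$$
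Therefore $\nu\ge cR^2/(20Kt)$.

For the upper bound, (16) gives
$$f_t(Y(t_0))-f_t(Y(t))=\int_{t_0}^t(t-u)\|\dot Y(u)\|_{S(u)}^2\,du\le C(1+R^2/t).$$
The gradient of $f_t$ at $Y(t_0)$ has dual local norm $(t-t_0)\|\dot Y(t_0)\|_{S(t_0)}\le C\sqrt n$. Replacing $Y(t_0)$ by $Y_0$ thus changes $f_t$ by $o(1)$. Each damped step with $\lambda_t>1/4$ gains a constant. ∎

Algorithm 1 passes through some $t_0\in[2,2\chi)$. It therefore takes $\Omega(n^3/m^2)$ Newton steps before its gap falls below the optimal value, from every starting point and for every choice of step lengths. Conversely, the upper bounds sum geometrically. From $t=2$ onward, damped steps reduce the gap by a factor $\epsilon\le1/2$ in $O(R^2+\log(1/\epsilon)\log\log n)$ iterations.

### B. The narrow neighborhood

**Theorem 9.** *Fix $\beta\in(0,1)$ and let $t\ge2$. Consider polygonal curves in $\mathcal N_2(\beta)$ that join a point with parameter $t$ to a point with parameter $2t$. The least possible number of segments is $\Theta(1+R/\sqrt t)$.*

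*Proof.* Pass to a subcurve, with the same end parameters, whose parameter stays in $[t,2t]$. Let $(X,S)$ and $(X',S')$ be consecutive vertices. Their midpoint lies in $\mathcal N_2(\beta)$ and dominates $(X/2,S'/2)$. Hence $\lambda_{\max}(XS')\le C\mu$, and $S'\preceq C\mu X^{-1}\preceq CS$.

On $\mathcal N_2(\beta)$ we have $\Psi\le C$. By (2), each $S$ is within a constant factor of its central point in the semidefinite order. Lemma 7 therefore applies to the central points of consecutive vertices, whose vectors $v$ differ by at most $C\sqrt{p/t}$. But (15) gives $\|v(t)-v(2t)\|\ge c\eta/t$. So there are at least $cR/\sqrt t$ segments.

Conversely, (16) lets us cut the dual path into $O(1+R/\sqrt t)$ arcs, each of small constant length in the local norm. For the endpoints of an arc, $B=S^{-1/2}S'S^{-1/2}$ then satisfies $\|B-I\|_F\le c\beta$. At position $u\in[0,1]$ on the primal-dual chord, the product of the two matrices has eigenvalues
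$$(1-u)\mu+u\mu'+u(1-u)\big(\mu(b_i-1)+\mu'(b_i^{-1}-1)\big),$$
where $b_i=\lambda_i(B)$. The gap parameter there is $(1-u)\mu+u\mu'$, so the chord lies in $\mathcal N_2(\beta)$ when $c$ is small. ∎

The lower bound covers predictor–corrector methods whose steps stay in $\mathcal N_2(\beta)$, even when they use exact line searches.

### C. The wide neighborhood

Points of the wide neighborhood need not lie in $\mathcal B$. We instead extract a nearly null vector of $S$ from the primal matrix.

**Lemma 10.** *Fix $\gamma\in(0,1)$. There is $c_0\in(0,1)$ with the following property. Let $(X,S)$ be strictly feasible, with $t\in[2,4]$, $\delta\le c_0R$, and the eigenvalues of $XS/\mu$ in $[\gamma/8,2/\gamma]$. Then $\|S-S(t)\|_F\le C\delta$, and every $\Delta\in\mathcal L$ satisfies*
$$|X^\natural\bullet\Delta|/\mu\le CR\,\|S^{-1/2}\Delta S^{-1/2}\|+(C\delta+o(R))\|\Delta\|_S.\tag{18}$$

*Proof.* The eigenvalue bounds give $\Psi(X,S)\le C\delta^2$, which bounds both terms of (2). Since $-\log\det$ is $\frac14$-strongly convex on $0\prec S\preceq2I$, the first claim follows. We also obtain
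$$X/\mu\preceq C(1+\delta^2)S(t)^{-1}.\tag{19}$$
In the rest of the proof, $v,e,s$ refer to $Y(t)$.

We claim that $q^TXq\ge c\mu/p$. Put $\hat Y=Y(t)+\bar Y/d\in\mathcal B$ and
$$Z=S(t)+(2qq^T-\bar Y)/d=\hat T-(1-2/d)qq^T.$$
By (4) and $p=o(1/d)$, we have $\hat s=-(1+o(1))/d$. The Sherman–Morrison denominator $1-(1-2/d)(1-\hat s)$ is thus $(1+o(1))/d$. Hence $Z\succ0$ and $Z^{-1}=\hat T^{-1}+O(d)\,\hat v\hat v^T$.

Since $p\,\bar Y\bullet\bar Y=q^T\bar Yq=1+o(1)$, inequality (9) gives $Z^{-1}\bullet\bar Y=(1+o(1))/p$. Primal feasibility gives $X\bullet\bar Y/\mu=(t+o(1))/p$. By convexity and nonnegativity of $\Psi(X,\cdot)$,
$$-C\delta^2\le(X/\mu-Z^{-1})\bullet(Z-S(t))\le\frac1d\Big(\frac{2q^TXq}\mu-\frac{t-1+o(1)}p\Big).$$
As $1/(pd)=R^2$, the claim follows when $c_0$ is small.

Set $u=Xq/(q^TXq)$. Then $u^TSu\le\lambda_{\max}(XS)/(q^TXq)\le Cp$. For a unit vector $y\perp v$, equations (3) and (19) give
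$$|y^Tu|^2\le\frac{y^TXy}{q^TXq}\le C(1+\delta^2)p.$$
Since $q^Tu=1$ and $q^Tv=1-s$, we get $\|u-v\|\le C(1+\delta)\sqrt p$ and $\|u-q\|\le C\eta$.

Now expand
$$q^T\Delta q=u^T\Delta u-(u-q+e)^T\Delta u+(u-q)^T\Delta e-(u-v)^T\Delta q.$$
The first two terms have magnitude at most $C\eta\sqrt p\,\|S^{-1/2}\Delta S^{-1/2}\|$. For the last two, use
$$\|\Delta e\|\le o(\sqrt p)\|\Delta\|_F,\qquad\|\Delta q\|\le\sqrt{2p}\,\|\Delta\|_F,\tag{20}$$
which follow from (6) and from $a_i\le2$, respectively. Multiplying by $t/p$ and using $\|\Delta\|_F\le2\|\Delta\|_S$ proves (18). ∎

**Theorem 11.** *Fix $\gamma,\bar\sigma\in(0,1)$, and start from the central point with $t=2$. Take NT steps with any centering parameters $\sigma_j\in[0,\bar\sigma]$ and any step lengths $\alpha_j\in(0,1]$ that keep the iterates in $\mathcal N_\infty^-(\gamma)$. Then halving the duality gap requires at least $cR$ iterations.*

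*Proof.* Suppose that the gap is first halved by step $\nu$. Shorten that step so that $\mu_\nu=\mu_0/2$. The new endpoint is a convex combination of two iterates. One of them has a weight $w$ and a gap parameter $\mu\le\mu_0$ with $w\mu\ge\mu_\nu/2$. Thus $\lambda_{\min}(X_\nu S_\nu)\ge w^2\gamma\mu\ge\gamma\mu_\nu/8$.

At an iterate, apply the scalings $X\mapsto W^{-1/2}XW^{-1/2}/\sqrt\mu$ and $S\mapsto W^{1/2}SW^{1/2}/\sqrt\mu$. Both matrices become the same matrix $V$, and the directions become $D_X,D_S$ with
$$D_X+D_S=\sigma V^{-1}-V,\qquad D_X\bullet D_S=0.$$
The gap is multiplied by $\varrho=1-\alpha(1-\sigma)\ge1/2$, so $\sum_j\alpha_j\le C$.

The positive definite matrices $V+\alpha D_X$ and $V+\alpha D_S$ sum to at most $2bI$, where $b=\max\{\|V\|,\|V^{-1}\|\}$. Their product therefore has eigenvalues at most $b^2$. This gives
$$\lambda_{\max}(X^+S^+)\le\max\{\lambda_{\max}(XS),\mu/\gamma\}.$$
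By induction, all iterates satisfy the eigenvalue hypothesis of Lemma 10. The same bound on the sum gives $\|\alpha D_X\|,\|\alpha D_S\|\le C$.

Put $\ell=\alpha\|D_S\|_F$. The matrix $(V+\alpha D_X)(V+\alpha D_S)-\varrho I$ has real eigenvalues, and its symmetric part is
$$(1-\alpha)(V^2-I)+\tfrac12\alpha^2(D_XD_S+D_SD_X).$$
The trace of the square of a real matrix is at most the squared Frobenius norm of its symmetric part. Since $1-\alpha\le\varrho$, it follows that $\delta^+\le\delta+C\ell$.

Next,
$$\|D_S\|_F^2=\sigma D_S\bullet(V^{-1}-V)-(1-\sigma)X^\natural\bullet\Delta S/\mu.$$
When $\delta\le c_0R$, inequality (18) therefore gives $\ell^2\le\alpha(C\delta+o(R))\ell+C\alpha R$. Writing $L_j=\sum_{i<j}\ell_i$, we obtain $\delta_j\le CL_j$ and
$$L_{j+1}\le(1+C\alpha_j)L_j+\alpha_j\,o(R)+C\sqrt{\alpha_jR}.$$

Suppose that $\nu\le c_1R$ for a small constant $c_1$. Induction and the Cauchy–Schwarz inequality then give $L_j\le(C\sqrt{c_1}+o(1))R$ and $\delta_j\le c_0R$ for all $j\le\nu$. By Lemma 10,
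$$\|S(2)-S(4)\|_F\le CL_\nu+C\delta_\nu\le(C\sqrt{c_1}+o(1))R.$$
On the other hand, (4), (15) and (20) give
$$c\eta\le\|v(2)-v(4)\|\le C\sqrt p\,\|S(2)-S(4)\|_F.$$
These two bounds conflict when $c_1$ is small. ∎

### D. Relation with prior work

The splitting (3) adapts those of [1] and [2], and $\bar Y$ is the first term of the Candès–Recht certificate [4]. Counting straight segments inside a neighborhood follows [14], and measuring path length in the local norm follows [16]. The quadratic loss in (4) is the curvature phenomenon behind the Maratos effect in nonlinear programming [19]. Our contribution is to show that sampling noise forces this loss along the central path, and to determine its cost.

## V. Conclusion

On random rank-one matrix completion, the Zhang–Lavaei preconditioner has a dimension-free guarantee along the tail of the central path. The outer method is slowed by the rotation of the same eigenvector that the preconditioner isolates. Below $m\approx n^{3/2}$, this costs order $n^{3/2}/m$ steps in the narrow neighborhood and order $n^3/m^2$ steps for the barrier method.

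The proofs assume feasible iterates and, in Theorems 8 and 11, exact search directions. They do not cover curved steps, higher-order corrections outside the narrow neighborhood, or the self-dual embedding used by SeDuMi. We also leave open whether Theorem 11 can be improved to $\Omega(R^2)$, and whether it holds from a start earlier on the path.

## References

[1] R. Y. Zhang and J. Lavaei, "Modified interior-point method for large-and-sparse low-rank semidefinite programs," arXiv:1703.10973, 2017.

[2] K.-C. Toh and M. Kojima, "Solving some large scale semidefinite programs via the conjugate residual method," *SIAM J. Optim.*, 2002.

[3] H.-M. Chiu and R. Y. Zhang, "Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming," arXiv:2407.14013, 2024.

[4] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

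[5] L. Ding and M. Udell, "On the simplicity and conditioning of low rank semidefinite programs," arXiv:2002.10673, 2020.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[8] R. D. C. Monteiro and Y. Zhang, "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming," *Math. Program.*, 1998.

[9] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming," arXiv:2611.30757, 2026.

[10] S. Mizuno, M. J. Todd, and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Math. Oper. Res.*, 1993.

[11] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Ann. Oper. Res.*, 1996.

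[12] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Math. Program.*, 2008.

[13] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes," *Optimization Online*, 2014.

[14] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, 2018.

[15] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186, 2022.

[16] Y. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Found. Comput. Math.*, 2002.

[17] Y. Nesterov and M. J. Todd, "Primal-dual interior-point methods for self-scaled cones," *SIAM J. Optim.*, 1998.

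[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.
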